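\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Osm}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gradient Flow Almost Surely Avoids Saddles at Infinity\\ for General Neural Network Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random initialization keeps gradient flow away from strict saddles, provided that the weights converge. The weights of a neural network often diverge, and then the classical theorem says nothing. We remove the convergence assumption for essentially all smooth architectures, including deep transformers, and determine the sharp rate. If the weights grow like $t^{\beta}$, where necessarily $0\le\beta\le 1/2$, then for almost every initialization the least Hessian eigenvalue at time $t$ is at least $-(\beta+o(1))/t$. The sensitivity of the weights to their initial values is then at most $t^{\beta+o(1)}$. Neither bound can be improved. It follows that gradient descent tracks the flow with a polynomially small step size, and that global convergence can be proved by a curvature computation, with no bound on the trajectory. As an application, unregularized gated networks with $(1+o(1))n(M+1)$ parameters fit $n$ generic samples with $M$ outputs at a linear rate from almost every initialization, when the input dimension $d$ satisfies $d\ll n\ll d^2$. The proof builds on the recent non-oscillation theorem for definable gradient trajectories.
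\end{abstract}
\noindent\textbf{Keywords:} gradient flow $\cdot$ saddles at infinity $\cdot$ linear convergence $\cdot$ o-minimal structures

\section{Introduction}
\label{sec:intro}

We initialize networks at random because we expect bad behaviour to require an exceptional starting point. How much does discarding a null set of initializations actually guarantee, when the architecture is arbitrary?

Jakhmola \cite{jakhmola} proposed a strong answer: a network with $P\ge nM$ parameters, trained on $n$ samples with $M$ outputs, should almost surely converge linearly to zero loss. The argument is that the tangent kernel is singular only on a null set, and that gradient flow (GF) preserves null sets. However, the rate obtained there is a minimum over a finite interval $[0,T]$, and it may vanish as $T\to\infty$. Indeed, suboptimal local minima exist at every width \cite{ding}, so a parameter count alone cannot guarantee zero loss.

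What randomness can be expected to do is prevent training from stalling where the loss curves downwards. For trajectories that converge, this is the stable manifold theorem \cite{lee,bah}. But divergence is common in deep learning. It occurs whenever the cross-entropy tends to zero, and it also occurs for the squared loss, even on open sets of initializations \cite{kranz,channels,quiver}. A diverging trajectory has no limit point at which to linearize. Its Hessian eigenvalues may tend to zero and to infinity at many different rates. We show that the protection given by randomness survives nevertheless.

\begin{theorem}[Informal theorem]
Train a smooth network of any architecture by GF, on any data, from an absolutely continuous initialization. Write $1+\|\theta(t)\|=t^{\beta+o(1)}$, where $0\le\beta\le1/2$. With probability one,
\[
\lambda_{\min}\big(\nabla^2L(\theta(t))\big)\ge-\frac{\beta+o(1)}{t}
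\qquad\text{and}\qquad
\Big\|\frac{\partial\theta(t)}{\partial\theta(0)}\Big\|\le t^{\beta+o(1)} .
\]
\end{theorem}

Thus, up to a factor $t^{o(1)}$, a perturbation of the initialization grows no faster than the weights themselves. Training is almost surely not chaotic.

The proof has three parts. First, we use higher time derivatives of the trajectory as coordinates, one order for each large Hessian eigenvalue. In these coordinates the linearized flow is nearly diagonal. Second, a quasi-convex decomposition transfers this description from infinitesimal perturbations to pairs of trajectories, however far apart they are. Third, we sort the trajectories into classes within which the transfer is valid up to time $t$. Too much negative curvature would make each class so thin that their union has measure zero.

\paragraph{Applicability of the result}
Theorem \ref{thm:main} covers every finite composition of polynomial layers, softmax, normalization layers with the usual $\epsilon>0$, and activations such as sigmoid, tanh, softplus, GELU, SiLU or any $C^1$ piecewise polynomial. This includes DNNs, CNNs, ResNets, GCNs and transformers, with squared or cross-entropy loss. There is no condition on the width, depth, data or scale of initialization. Activations with a kink, such as ReLU, must be smoothed.

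\subsection{Comparison with Previous Works}

Table \ref{table} lists the closest results that hold across architectures. Those that control curvature either assume convergence or inject noise. Those that allow the unperturbed flow to diverge do not control curvature. Josz and Li \cite{josz} exclude spurious minima at infinity by first establishing that trajectories are bounded, which is the step we make unnecessary for saddle avoidance.

\begin{table}[h]
\centering\small
\caption{Guarantees for general models.}
\label{table}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Work} & \textbf{Main hypothesis} & \textbf{Conclusion}\\
\hline
\cite{lee,bah} & trajectory converges & limit is a.s.\ not a strict saddle\\
\cite{jin} & added noise, global smoothness & approximate second-order point\\
\cite{jakhmola} & $P\ge nM$, finite horizon & rate depending on the horizon\\
\cite{wang} & analytic, locally dissipative & small gradient is reached\\
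\cite{kranz} & definable loss & first-order stationarity at infinity\\
\cite{djk} & definable loss & direction of the weights converges\\
\cite{nonosc} & definable loss & trajectories do not oscillate\\
This paper & definable, polynomial growth & a.s.\ $\lambda_{\min}\ge-(\beta+o(1))/t$, sharp\\
\hline
\end{tabular}
\end{table}

Our main external input is the non-oscillation theorem of \cite{nonosc}, a December 2026 preprint accompanied by a Lean formalization (see also \cite{nonosc2}). It describes one trajectory at a time, and it holds equally for trajectories that do approach saddles. Our task is to compare different trajectories. Using higher derivatives to isolate fast variables is related to the zero-derivative principle for slow manifolds \cite{gear}. Weighing expansion against a count of orbit classes is a classical idea in smooth ergodic theory \cite{bowen}.

Global convergence with nearly as few parameters as samples has been proved from specially chosen initializations \cite{bombari}, and for gated networks whose gates are frozen \cite{fiat}. Mean-field theorems allow general initializations but require infinite width \cite{chizat,petit}. Our application has finite width, trains every parameter, and allows almost every initialization.

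\paragraph{What about gradient descent?}
Elkabetz and Cohen \cite{elkabetz} showed that the discretization error is governed by the exponential of the negative curvature accumulated along the flow. Our theorem bounds this exponential by $t^{1/2+o(1)}$ for all the architectures above.

\medskip
The \textbf{main contributions} are:
\begin{itemize}
\item A sharp almost sure bound on negative curvature and on sensitivity to initialization, without assuming that trajectories are bounded (Theorem \ref{thm:main}).
\item An architecture-independent criterion for almost sure global linear convergence (Corollaries \ref{cor:saddle} and \ref{cor:linear}), and a polynomial step size for gradient descent (Corollary \ref{cor:gd}).
\item The guarantee sought in \cite{jakhmola}, valid for all time, for gated networks with $(1+o(1))n(M+1)$ parameters (Corollary \ref{cor:gated}).
\end{itemize}

\section{Setup and Preliminaries}
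\label{sec:setup}

Fix an o-minimal expansion of the real field, and call its sets and maps \emph{definable}. We use the standard facts about these \cite{vdd,vddm}: piecewise monotonicity, $C^r$ cell decomposition, definable choice, and uniform bounds on the number of connected components in a definable family.

Call a map between Euclidean spaces \emph{admissible} if it is definable and $C^1$, and there is a $C$ such that its derivative is $C(1+\rho)^C$-Lipschitz on the ball of radius $\rho$, for every $\rho$. Compositions of admissible maps are admissible. All the layers and losses listed in Section \ref{sec:intro} are admissible for the Pfaffian closure of the real field, which is o-minimal \cite{speissegger}.

Let $L:\R^P\to[0,\infty)$ be admissible, and consider
\begin{equation}\label{eq:gf}
\theta'(t)=-\nabla L(\theta(t)),\qquad\theta(0)=x .
\end{equation}
Since $\int_0^t\|\theta'\|^2\le L(x)$, the solution exists for all $t\ge0$. We denote it by $\theta_x(t)=\Phi_t(x)$. By Gr\"onwall's inequality $\Phi_t$ is locally bi-Lipschitz, so preimages of null sets are null. We quote two theorems.

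\begin{theorem}[Non-oscillation {\cite[Theorem 1.1]{nonosc}}]\label{thm:no}
Let $\gamma:I\to\R^k$ be a gradient trajectory of a definable $C^1$ function, where $I$ is an interval. For every definable $A\subset\R^k$, the set $\gamma^{-1}(A)$ is a finite union of points and intervals.
\end{theorem}

\begin{theorem}[Quasi-convex decomposition \cite{kp}]\label{thm:kp}
There is a constant $C_k$, depending only on $k$, with the following property. Every definable family of sets $A_\omega\subset\R^k$ can be partitioned into finitely many definable families $A^\nu_\omega$ such that any $a,a'\in A^\nu_\omega$ are joined in $A^\nu_\omega$ by a piecewise $C^1$ arc of length at most $C_k\|a-a'\|$.
\end{theorem}

The curve $(t,\theta(t))$ is a gradient trajectory of $t-L(\theta)$. Hence every definable statement about $(t,\theta(t))$ is either true for all large $t$ or false for all large $t$. For a fixed trajectory, let $\K$ be the set of germs at $t=\infty$ of the functions $\psi(t,\theta(t))$ with $\psi$ definable. A definable function of elements of $\K$ is again in $\K$. The next lemma records the usual properties of such a Hardy field.

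\begin{lemma}[Calculus along a trajectory]\label{lem:germs}
Let $f\in\K$.
\begin{enumerate}
\item[(a)] $f$ eventually has constant sign, and it has a limit in $[-\infty,\infty]$.
\item[(b)] $f$ is eventually $C^1$, and $f'\in\K$.
\item[(c)] If $f$ is bounded, then $t^kf^{(k)}\to0$ for every $k\ge1$.
\item[(d)] If $f$ is eventually nonzero, then $\lim tf'/f=\lim\log|f|/\log t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each real $c$, the sign of $f-c$ is eventually constant. This gives (a).

For (b), take a $C^1$ cell decomposition on whose cells $\psi$ is $C^1$. The curve eventually stays in one cell. Then $f'$ is the derivative of $\psi$ along that cell in the direction $(1,-\nabla L)$. This derivative is a definable function on the set where the direction is tangent to the cell, and we extend it by zero.

For (c), $tf'$ has a limit, and a nonzero limit would make $f$ unbounded. Iterating gives $(t\,d/dt)^kf\to0$ for all $k\ge1$, which implies the claim. Part (d) follows from (a) and l'H\^opital's rule.
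\end{proof}

The limit of $t\|\theta'\|^2$ exists, and it is zero because $\|\theta'\|^2$ is integrable. Thus every trajectory satisfies
\begin{equation}\label{eq:speed}
\|\nabla L(\theta(t))\|=o(t^{-1/2}),\qquad\|\theta(t)\|=o(t^{1/2}).
\end{equation}
By (d), the \emph{growth exponent}
\[
\beta(x):=\lim_{t\to\infty}\frac{\log(1+\|\theta_x(t)\|)}{\log t}\in[0,\tfrac12]
\]
exists. Applying (c) to $t^{-b}\theta$ gives
\begin{equation}\label{eq:derivs}
\theta^{(m)}(t)=o(t^{b-m})\qquad\text{for all rational }b>\beta(x)\text{ and all }m\ge0 .
\end{equation}

By cell decomposition, $L$ is $C^{P+3}$ on a definable open set $\Osm$ with null complement. Call $x$ \emph{regular} if $\theta_x(t)\in\Osm$ for all large $t$. Almost every trajectory lies in $\Osm$ at all integer times, so by non-oscillation almost every $x$ is regular.

On $\Osm$ define $\Theta_0(\theta)=\theta$ and $\Theta_{m+1}=-D\Theta_m\nabla L$ for $m\le P$. Along a trajectory in $\Osm$, write $H(t)=\nabla^2L(\theta(t))$, and let $\xi$ solve the variational equation $\xi'=-H\xi$. Induction on $m$ gives
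\begin{equation}\label{eq:jets}
\theta^{(m)}=\Theta_m(\theta),\qquad\xi^{(m)}=D\Theta_m(\theta)\,\xi\qquad(m\le P+1).
\end{equation}

\section{Main Result}
\label{sec:main}

\begin{theorem}[Almost sure curvature bound]\label{thm:main}
Let $L:\R^P\to[0,\infty)$ be admissible. For almost every $x\in\R^P$,
\begin{equation}\label{eq:main}
\lim_{t\to\infty}t\,\lambda_{\min}\big(\nabla^2L(\theta_x(t))\big)\ge-\beta(x)\ge-\tfrac12 ,
\end{equation}
where the limit may be $+\infty$. Moreover, $\Phi_t$ is differentiable at $x$ for all large $t$, and $\|D\Phi_t(x)\|\le t^{\beta(x)+o(1)}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the type of a trajectory.}
Let $x$ be regular. By definable choice,
\[
H(t)=Q(t)\diag(\lambda_1(t),\dots,\lambda_P(t))\,Q(t)^\top
\]
with $Q$ orthogonal and all entries in $\K$. The columns of $Q$ converge to an orthonormal basis $e_1,\dots,e_P$. Put
\[
\chi_j=-\lim_{t\to\infty}t\lambda_j(t)\in[-\infty,\infty].
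\]
We must show that $\max_j\chi_j\le\beta$ for almost every $x$.

Call $j$ \emph{fast} if $\chi_j$ is infinite and \emph{slow} otherwise. Order the indices so that the fast ones are $1,\dots,s$, with $|\lambda_1|\le\dots\le|\lambda_s|$ eventually. Set $m_j=j$ for fast $j$ and $m_j=0$ for slow $j$. Define the scales
\begin{equation}\label{eq:scales}
\omega^x_0=1,\qquad\omega^x_1=1/t,\qquad\omega^x_{m+1}=|\lambda_m|\,\omega^x_m\quad(1\le m\le s).
\end{equation}
For large $t$ the modulus of a fast eigenvalue lies between $1/t$ and a power of $t$, by admissibility and \eqref{eq:speed}. So Lemma \ref{lem:germs}(d) shows that the limits $\alpha_m=\lim t(\omega^x_m)'/\omega^x_m$ are finite.

For any $\omega\in(0,\infty)^{s+1}$, with $\omega_0=1$ understood, define the embedding
\[
J_\omega:\Osm\to(\R^P)^{s+2},\qquad J_\omega(\theta)=\big(\Theta_m(\theta)/\omega_m\big)_{m=0}^{s+1}.
\]
Lemma \ref{lem:normal} below provides real numbers $c_{jm}$ with
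\begin{equation}\label{eq:c}
c_{j,m_j}=1,\qquad c_j:=c_{j,m_j+1}=\begin{cases}\chi_j&j\text{ slow},\\ \operatorname{sign}\chi_j&j\text{ fast},\end{cases}
\end{equation}
such that the span $\T$ of the $P$ vectors $(c_{j0}e_j,\dots,c_{j,s+1}e_j)$ satisfies
\begin{equation}\label{eq:tangent}
\dist(a,\T)=o(\|a\|)\quad\text{as }t\to\infty,\text{ uniformly over }a\in\operatorname{range}DJ_{\omega^x(t)}(\theta_x(t)).
\end{equation}
We call $(s,(e_j),(c_{jm}),(\alpha_m),\beta)$ the \emph{type} of $x$. For each $s$ the types lie in a Euclidean space, and $\T$ depends continuously on the type.

Suppose that the regular $x$ violating \eqref{eq:main} form a non-null set, meaning a set of positive outer measure. By the Lindel\"of property, one of them has a type every neighbourhood of which contains the types of a non-null set of regular points. From now on $s,e_j,c_{jm},\alpha_m,\beta,\chi_j,\T$ refer to this one point. Choose a rational $b$ and a real $p$ with
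\[
\beta<b<p<\max_j\chi_j,\qquad p\notin\{\chi_1,\dots,\chi_P\},
\]
and let $U=\{j:\chi_j>p\}\ne\emptyset$. The constants $C$ below depend only on these choices. We fix a small $\varepsilon>0$ that also depends only on them.

\medskip\noindent
\textbf{Step 2: from tangents to secants.}
Consider the definable family
\[
D_\omega=\{\theta\in\Osm:\ \dist(a,\T)\le3\varepsilon\|a\|\text{ for all }a\in\operatorname{range}DJ_\omega(\theta)\}.
\]
Apply Theorem \ref{thm:kp} to the sets $J_\omega(D_\omega)$, and pull the partition back to a finite partition $D_\omega=\bigcup_\nu D^\nu_\omega$.

Let $\theta,\tilde\theta\in D^\nu_\omega$ and $a=J_\omega(\theta)-J_\omega(\tilde\theta)$. Along the arc given by Theorem \ref{thm:kp}, the component of the velocity orthogonal to $\T$ is at most $3\varepsilon$ times the speed. Integrating gives $\dist(a,\T)\le C\varepsilon\|a\|$. Here $C$ is independent of $\varepsilon$, because the constant in Theorem \ref{thm:kp} depends only on the dimension.

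Put $\pi(a)=(\ip{e_j}{a_{m_j}})_{j=1}^P$. By \eqref{eq:c}, $\pi$ is injective on $\T$, and $\ip{e_j}{a_{m_j+1}}=c_j\pi_j(a)$ on $\T$. For small $\varepsilon$ our secant therefore satisfies
\begin{equation}\label{eq:secant}
\|a\|\le C\|\pi(a)\|_\infty,\qquad
\big|\ip{e_j}{a_{m_j+1}}-c_j\pi_j(a)\big|\le C\varepsilon\|\pi(a)\|_\infty .
\end{equation}
The same bounds hold for $a\in\operatorname{range}DJ_\omega(\theta)$ when $\theta\in D_\omega$.

\medskip\noindent
\textbf{Step 3: staying in one piece.}
Let $I=[1,1+\varepsilon]^{s+1}$, and let $\kappa\in I$ act on $\omega$ by coordinatewise multiplication. If the type of $x$ is close enough to the fixed type, then \eqref{eq:tangent} gives $\theta_x(t)\in D_{\kappa\omega^x(t)}$ for all large $t$ and all $\kappa\in I$. In other words, the sets
\[
I^\nu(\theta,\omega)=\{\kappa\in I:\theta\in D^\nu_{\kappa\omega}\}
\]
cover $I$ when $(\theta,\omega)=(\theta_x(t),\omega^x(t))$.

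The boundaries of these sets form a definable family of compact nowhere dense sets. By Theorem \ref{thm:tube}, there is an $r>0$, independent of $(\theta,\omega)$, such that some ball of radius $r$ in $I$ misses all the boundaries. If the sets cover $I$, this ball lies in one of them. Taking a finite $r/2$-net of $I$, we obtain a number $\rho>0$ and a fixed finite list of boxes
\[
B(\kappa^*)=\{\kappa:\ |\log\kappa_m-\log\kappa_m^*|\le\rho\text{ for all }m\},\qquad\kappa^*\in I,
\]
such that, whenever the sets cover $I$, one of them contains one of the boxes. The germs $\omega^x_m$ lie in $\K$, so each statement $B(\kappa^*)\subset I^\nu(\theta_x(t),\omega^x(t))$ is definable in $(t,\theta_x(t))$. Hence one of these finitely many statements holds for all large $t$.

Now choose $\varepsilon'\in(0,1)$ so small that
\[
\gamma:=4(s+1)(\log3)\,\varepsilon'/\rho<p-b .
\]
Shrink the neighbourhood of types so that $\beta(x)<b$ and $|\alpha_m(x)-\alpha_m|<\varepsilon'$ on it. A countable union of null sets is null. So there are a non-null set $E$, integers $T\ge1$ and $A$, and a single pair $(\nu,\kappa^*)$ such that, for all $x\in E$ and $t\ge T$:
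\begin{enumerate}
\item[(i)] $\theta_x(t)\in D^\nu_{\kappa\omega^x(t)}$ for every $\kappa\in B(\kappa^*)$;
\item[(ii)] each $\omega^x_m$ is $C^1$, $|t(\omega^x_m)'/\omega^x_m-\alpha_m|\le\varepsilon'$, and $|\log\omega^x_m(T)|\le A$;
\item[(iii)] $t\,\omega^x_{m+1}/\omega^x_m\ge1/\varepsilon$ for $1\le m\le s$;
\item[(iv)] $\|\theta_x^{(m)}(t)\|\le t^{b-m}$ for $0\le m\le s+1$.
\end{enumerate}
Here (iii) comes from the definition of a fast index, and (iv) from \eqref{eq:derivs}.

\medskip\noindent
\textbf{Step 4: there are few histories of the scales.}
Fix a horizon $t_*>T$. By (ii), the functions $\ell^x_m(\tau)=\log\omega^x_m(e^\tau)-\alpha_m\tau$ are $\varepsilon'$-Lipschitz. Record the integers $\lfloor4\ell^x_m/\rho\rfloor$, for $1\le m\le s+1$, at those points $\tau=\log T+i\rho/(4\varepsilon')$, $i=0,1,\dots$, that do not exceed $\log t_*$.

The first record takes boundedly many values. Each integer changes by at most one from a point to the next. So the records split $E$ into $O(t_*^\gamma)$ classes. If $y,z$ belong to the same class, then
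\[
|\log\omega^y_m(t)-\log\omega^z_m(t)|\le\rho/4+2\cdot\rho/4<\rho\qquad(T\le t\le t_*).
\]
Fix a class and a member $x_0$ of it, and put $\omega(t)=\kappa^*\omega^{x_0}(t)$. By (i), \emph{every} member $y$ of the class satisfies $\theta_y(t)\in D^\nu_{\omega(t)}$ throughout $[T,t_*]$.

\medskip\noindent
\textbf{Step 5: each class is thin.}
For $y,z$ in the class, let
\[
a(t)=J_{\omega(t)}(\theta_y(t))-J_{\omega(t)}(\theta_z(t)),\qquad\zeta(t)=\pi(a(t)).
\]
By \eqref{eq:jets},
\[
t\zeta_j'=\frac{t\,\omega_{m_j+1}}{\omega_{m_j}}\ip{e_j}{a_{m_j+1}}-\frac{t\,\omega_{m_j}'}{\omega_{m_j}}\,\zeta_j .
\]
For slow $j$ the first coefficient is $\kappa_1^*=1+O(\varepsilon)$ and the second is zero. In this case set $\Omega_j=1$. For fast $j$, call the first coefficient $\Omega_j(t)$. It is at least $1/(2\varepsilon)$ by (iii), while the second is bounded by (ii). In both cases \eqref{eq:secant} gives
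\begin{equation}\label{eq:diagonal}
|t\zeta_j'-\Omega_jc_j\zeta_j|\le C\varepsilon\,\Omega_j\|\zeta\|_\infty .
\end{equation}
By \eqref{eq:c}, if $\varepsilon$ was chosen small enough, then $\Omega_j(c_j-C\varepsilon)>p$ for $j\in U$ and $\Omega_j(c_j+C\varepsilon)<p$ for $j\notin U$. Hence, at any time when $|\zeta_j|=\|\zeta\|_\infty>0$, the derivative of $t^{-p}|\zeta_j|$ is positive if $j\in U$ and negative if $j\notin U$.

Put $u=t^{-p}\max_{j\in U}|\zeta_j|$ and $v=t^{-p}\max_{j\notin U}|\zeta_j|$, where an empty maximum is zero. Suppose that $u(T)>v(T)$. Then $u$ increases as long as $u>v$. If $t_1$ were a first time with $u=v$, then just before $t_1$ we would have $v(t)>v(t_1)=u(t_1)\ge u(t)$, which is impossible. So $u(T)\le u(t_*)$.

On the other hand $\omega_m\ge t^{-m}$, so (iv) gives $\|\zeta(t_*)\|_\infty\le2t_*^b$. Whether or not $u(T)>v(T)$, we conclude that
\begin{equation}\label{eq:thin}
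\max_{j\in U}|\zeta_j(T)|\le\max\Big\{\max_{j\notin U}|\zeta_j(T)|,\ 2T^p\,t_*^{\,b-p}\Big\}.
\end{equation}

Define $\Psi:\Osm\to\R^P$ by $\Psi_j=\ip{e_j}{\Theta_{m_j}}$, so that
\[
\zeta_j(T)=\frac{\Psi_j(\theta_y(T))-\Psi_j(\theta_z(T))}{\omega_{m_j}(T)} .
\]
By (ii), the denominators are bounded above and below independently of the class and of $t_*$. By (iv), the image of the class under $\Psi\circ\Phi_T$ lies in a fixed cube. Inequality \eqref{eq:thin} passes to the closure of this image. Hence every slice of the closure obtained by fixing the coordinates outside $U$ has diameter $O(t_*^{b-p})$. Since $U\neq\emptyset$, Fubini's theorem bounds the measure of the closure by $O(t_*^{b-p})$.

\medskip\noindent
\textbf{Step 6: conclusion.}
Summing over the classes, $\Psi(\Phi_T(E))$ has outer measure $O(t_*^{\gamma+b-p})$. Letting $t_*\to\infty$ shows that it is null. The first bound in \eqref{eq:secant}, applied to tangent vectors, shows that $D\Psi$ is invertible at each point of $\Phi_T(E)$. Therefore $\Phi_T(E)$ is null, and so is $E$. This contradiction proves \eqref{eq:main}.

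Finally, by Rademacher's theorem, for almost every $x$ the maps $\Phi_T$ with $T$ an integer are all differentiable at $x$. Once the trajectory stays in $\Osm$, the derivative evolves by $\xi'=-H\xi$. By \eqref{eq:main},
\[
(\log\|\xi\|)'\le-\lambda_{\min}(H)\le(\beta(x)+o(1))/t .
\]
Integrating gives the bound on $D\Phi_t(x)$.
\end{proof}

Call $c$ a \emph{second-order value} of $L$ if there are points $\theta_k\in\Osm$, bounded or not, such that
\begin{equation}\label{eq:sov}
L(\theta_k)\to c,\qquad(1+\|\theta_k\|)\,\nabla L(\theta_k)\to0,\qquad
\liminf_k\,(1+\|\theta_k\|)^2\lambda_{\min}(\nabla^2L(\theta_k))\ge0 .
\end{equation}
This is a property of the landscape and makes no reference to the flow.

\begin{corollary}[No saddles at infinity]\label{cor:saddle}
For almost every initialization, $\lim_{t\to\infty}L(\theta(t))$ is a second-order value.
\end{corollary}
\begin{proof}
Take $\theta_k=\theta(k)$, and combine \eqref{eq:speed} with \eqref{eq:main}.
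\end{proof}

\begin{corollary}[Criterion for linear convergence]\label{cor:linear}
Let $F:\R^P\to\R^{nM}$ be the admissible map giving the outputs of a network on its training inputs, and let $L=\frac12\|F-y\|^2$. The following holds for almost every label vector $y$. If $L$ has no positive second-order value, then for almost every initialization $\theta(t)$ converges, and there is a $\lambda_0>0$ such that
\begin{equation}\label{eq:linear}
L(\theta(t))\le e^{-2\lambda_0t}L(\theta(0))\qquad\text{for all }t\ge0 .
\end{equation}
\end{corollary}
\begin{proof}
By Corollary \ref{cor:saddle}, $\delta(t):=\|F(\theta(t))-y\|\to0$. We may assume that the trajectory is not constant, so that $\nabla L$ and $\delta$ never vanish on it. By Theorem \ref{thm:sard}, for almost every $y$ there is a $c>0$ with $\|\nabla L\|\ge c\delta/(1+\|\theta\|)$ for all large $t$. Then
\[
-\delta'=\|\nabla L\|^2/\delta\ge c\|\theta'\|/(1+\|\theta\|).
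\]
Integrating shows that the trajectory is bounded, and then that it has finite length. Consequently $\|\nabla L\|^2/L$ is bounded away from zero for large $t$. It is also positive and continuous on $[0,\infty)$, so its infimum $2\lambda_0$ is positive. Since $L'=-\|\nabla L\|^2$, this gives \eqref{eq:linear}.
\end{proof}

\begin{corollary}[Extension to gradient descent]\label{cor:gd}
Suppose in addition that $L$ is $C^3$ with third derivatives of polynomial growth. There is a $q=q(L)$ with the following property. For almost every $x$, all large $t$ and all step sizes $h\le t^{-2q}$, the iterates $x_0=x$, $x_{k+1}=x_k-h\nabla L(x_k)$ satisfy
\[
\max_{kh\le t}\|x_k-\theta_x(kh)\|\le h\,t^q .
\]
\end{corollary}
\begin{proof}
We follow the error analysis of \cite{elkabetz}. Choose $q_0\ge0$ so that, for large $t$, $K=t^{q_0}$ bounds the first three derivatives of $L$ on the ball of radius $t$. By \eqref{eq:speed}, this ball contains the unit neighbourhood of $\theta_x([0,t])$. By \eqref{eq:main}, $-\lambda_{\min}(H(\tau))\le\mu(\tau)$ for a bounded nonincreasing function $\mu$ that equals $1/\tau$ for large $\tau$.

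Let $\delta_k=\|x_k-\theta_x(kh)\|$. If $hK\le1$ and $\delta_k\le1/(Kt)$, Taylor's formula gives
\[
\delta_{k+1}\le\big(1+h\mu(kh)+h/t\big)\delta_k+h^2K^2 .
\]
The product of the factors in parentheses up to time $t$ is at most $C_xt$. Thus $\delta_k\le C_xht^2K^2\le ht^q$ for large $t$, with $q=2q_0+3$. For $h\le t^{-2q}$ this is at most $1/(Kt)$, which closes the induction.
\end{proof}

It remains to prove the claim used in Step 1.

\begin{lemma}[Normal form of the linearized flow]\label{lem:normal}
For every regular $x$ there are numbers $c_{jm}$ satisfying \eqref{eq:c} and \eqref{eq:tangent}.
\end{lemma}
\begin{proof}
Write $\omega=\omega^x$, $\Lambda_0=1/t$ and $\Lambda_m=|\lambda_m|$ for $1\le m\le s$. For large $t$,
\begin{equation}\label{eq:order}
\Lambda_0\le\dots\le\Lambda_s,\qquad\omega_{m+1}=\Lambda_m\omega_m,\qquad\omega_{m-k}\le t^k\omega_m .
\end{equation}
By \eqref{eq:jets}, the range of $DJ_{\omega(t)}$ consists of the vectors $(\xi^{(m)}(t)/\omega_m(t))_m$, where $\xi$ solves the variational equation. All estimates below are uniform in $\xi$.

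The rotated solution $\eta=Q^\top\xi$ satisfies
\begin{equation}\label{eq:rotated}
\eta_j'=-\lambda_j\eta_j+(B\eta)_j,\qquad B=(Q')^\top Q .
\end{equation}
Lemma \ref{lem:germs}(c) gives $Q^{(k)}=o(t^{-k})$ for $k\ge1$, and hence $B^{(k)}=o(t^{-k-1})$ for $k\ge0$. Put
\[
a_{jm}=\eta_j^{(m)}/\omega_m\quad(0\le m\le s+1),\qquad N=\max_{j,m}|a_{jm}| .
\]

\emph{Slow indices.} Here $t\lambda_j$ is bounded, so $\lambda_j^{(k)}=O(t^{-k-1})$. Equation \eqref{eq:rotated} gives $a_{j1}=\chi_ja_{j0}+o(N)$. For $1\le m\le s$, differentiate \eqref{eq:rotated} $m$ times and use \eqref{eq:order}. This yields $\eta_j^{(m+1)}=O(N\omega_m/t)$, so that
\[
a_{j,m+1}=O\big(N/(t\Lambda_m)\big)=o(N).
\]

\emph{Fast indices.} Here $t\lambda_j'/\lambda_j$ is a bounded element of $\K$. By Lemma \ref{lem:germs}(c) and induction, $(1/\lambda_j)^{(k)}=O(t^{-k}/\Lambda_j)$. Divide \eqref{eq:rotated} by $\lambda_j$ and then differentiate $m$ times, where $0\le m\le s$. By \eqref{eq:order}, every term other than $\eta_j^{(m)}$ and $\eta_j^{(m+1)}/\lambda_j$ is $O(N\omega_m/(t\Lambda_j))$. Therefore
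\begin{equation}\label{eq:recursion}
a_{jm}+\frac{\Lambda_m}{\lambda_j}\,a_{j,m+1}=O\Big(\frac{N}{t\Lambda_j}\Big).
\end{equation}
We use this directly for $m<j$, and after multiplying by $\lambda_j/\Lambda_m$ for $m\ge j$:
\[
a_{jm}=-\frac{\Lambda_m}{\lambda_j}\,a_{j,m+1}+o(N)\quad(m<j),\qquad
a_{j,m+1}=-\frac{\lambda_j}{\Lambda_m}\,a_{jm}+o(N)\quad(m\ge j).
\]
Each displayed ratio lies in $\K$ and has modulus at most one, so it converges. Working outwards from $m=j$ expresses every $a_{jm}$ as a constant multiple of $a_{jj}$, up to $o(N)$. For $a_{j,j+1}$ the constant is $-\operatorname{sign}\lambda_j=\operatorname{sign}\chi_j$.

In both cases $a_{jm}=c_{jm}a_{j,m_j}+o(N)$, with constants satisfying \eqref{eq:c}. Finally, Leibniz's rule for $\xi=Q\eta$ and \eqref{eq:order} give $\xi^{(m)}/\omega_m=\sum_ja_{jm}e_j+o(N)$. So the vector $(\xi^{(m)}/\omega_m)_m$ has norm comparable to $N$ and distance $o(N)$ from $\T$.
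\end{proof}

We now verify the criterion for a concrete architecture. For inputs $X\in\R^d$, consider the gated network
\begin{equation}\label{eq:gated}
f(X,\theta)=g(X,w)+V_0X+\sum_{l=1}^W\sigma\big(u_l^\top X+b_l(X,w)\big)\,V_lX ,
\end{equation}
where $u_l\in\R^d$, $V_l\in\R^{M\times d}$ and $w$ are all trained. The maps $g$ and $b_l$ are admissible networks of any depth, and may be absent. The gate $\sigma$ is definable and $C^2$, with $\sigma'$ and $\sigma''$ bounded and $\inf\sigma'>0$. Examples are the identity, the leaky softplus $\alpha z+\log(1+e^z)$ with $\alpha>0$, and $C^2$ spline smoothings of the leaky ReLU.

\begin{corollary}[Global convergence of gated networks]\label{cor:gated}
Suppose that $W(d-\lceil\sqrt{2n}\,\rceil)\ge n$. For almost all inputs $X_1,\dots,X_n$, the following hold for GF on the network \eqref{eq:gated}.
\begin{enumerate}
\item For the squared loss or the cross-entropy, for all labels and almost every initialization, $L(\theta(t))\to0$.
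\item For the squared loss, almost all labels and almost every initialization, the weights converge and \eqref{eq:linear} holds.
\end{enumerate}
\end{corollary}

Without $g$ and $b_l$, and for $d\ll n\ll d^2$, the smallest permitted width gives $P=(1+o(1))n(M+1)$. By Sard's theorem, fitting almost all labels requires $P\ge nM$.

\begin{proof}
Take inputs as in Theorem \ref{thm:rank}. By Corollaries \ref{cor:saddle} and \ref{cor:linear}, it suffices to exclude a sequence $\theta_k$ satisfying \eqref{eq:sov} with $c>0$.

Let $R_k\in\R^{n\times M}$ be the gradient of the loss with respect to the outputs at $\theta_k$. For either loss, $R_k$ is bounded and bounded away from zero. After passing to a subsequence, some fixed column $r_k$ of $R_k$, say the first, converges to a vector $r\ne0$. We may also assume that the values of $\sigma'$ at gate $l$ and sample $i$ converge to numbers $s_{li}>0$.

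Since $\nabla_{V_0}L\to0$, we have $\sum_ir_iX_i=0$. So $r$ has more than $d$ nonzero entries. By Theorem \ref{thm:rank}, the block diagonal matrix $S$ with blocks
\[
\sum_{i=1}^nr_is_{li}X_iX_i^\top\qquad(1\le l\le W)
\]
has rank greater than $n$. Let $S_k\to S$ be the corresponding matrices at $\theta_k$. For large $k$, their $(n+1)$-st largest singular values are at least some $\mu>0$.

Changing the first rows of $V_1,\dots,V_W$ by a vector $z\in\R^{Wd}$ affects only $n$ output values, and does so linearly. The vectors $z$ that leave the outputs unchanged thus form a subspace of codimension at most $n$. This subspace contains a unit vector $z$ with $\|S_kz\|\ge\mu$. Let $\eta=S_kz/\|S_kz\|$.

Consider the direction that moves those rows by $-\tau z$ and moves $u=(u_l)_l$ by $\eta$, where $\tau>0$. The second derivative of $L$ in this direction is
\[
\nabla^2_{uu}L[\eta,\eta]-2\tau\,\eta^\top S_kz\le C(1+\|\theta_k\|)^2-2\tau\mu .
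\]
The bound holds because $\sigma'$, $\sigma''$, $R_k$ and the Hessian of the loss in the outputs are bounded. Take $\tau=C(1+\|\theta_k\|)^2/\mu$, and divide by the squared length $1+\tau^2$ of the direction. This gives
\[
\lambda_{\min}(\nabla^2L(\theta_k))\le-c'(1+\|\theta_k\|)^{-2}
\]
for a constant $c'>0$, contradicting \eqref{eq:sov}.
\end{proof}

The negative curvature found here may tend to zero as fast as $\|\theta\|^{-2}$. The argument therefore uses the $1/t$ rate in Theorem \ref{thm:main}, and not merely the fact that negative curvature disappears.

\section{Examples}
\label{sec:examples}

We test the statement of Theorem \ref{thm:main} on three explicit flows.

\paragraph{The bounds are attained}
Let $P\ge2$, $\kappa>0$ and $L=(1+\|\theta\|^2)^{-\kappa/2}$. Every nonzero trajectory is radial, and its radius satisfies $r^{\kappa+2}\sim\kappa(\kappa+2)t$. So $\beta=1/(\kappa+2)$, which can be any number in $(0,1/2)$. The Hessian eigenvalue orthogonal to the ray is $-r'/r\sim-\beta/t$. Perturbations in those directions are multiplied by $r(t)/r(0)=t^{\beta+o(1)}$.

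\paragraph{A null set must be removed}
For $L(x,y)=(1+x^2)^{-1/2}+(y^2-1)^2$, the trajectories with $y=0$ and $x\ne0$ diverge while keeping the Hessian eigenvalue $-4$.

\paragraph{Analyticity cannot replace definability}
On $\R\times\R^3$ let
\[
L(x,y)=4-\arctan x+\sum_{j=1}^3\frac{a_j(x)\,y_j^2}{2(1+y_j^2)},\qquad a_j(x)=\frac14+\cos\Big(x+\frac{2\pi j}3\Big).
\]
This function is positive and analytic, with bounded Hessian. Start with $x\in(0,1)$, and fix a small $\varepsilon>0$. As long as $(1+x^2)\|y\|^2\le\varepsilon$, we have
\[
x'=\frac{1+O(\varepsilon)}{1+x^2},\qquad\frac{dy_j}{dx}=-(1+x^2)\big(a_j(x)+O(\varepsilon)\big)y_j .
\]
Integration gives $\|y\|\le C\|y(0)\|e^{-x^3/20}$, so the condition persists when $y(0)$ is small. Thus $x\to\infty$ and $y\to0$ on an open set of initializations. But $\min_ja_j\le-1/4$ everywhere, so $\limsup\lambda_{\min}\le-1/4$ along all these trajectories. The unstable direction keeps changing, and each direction is contracted on average.

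\section{Conclusion and Future Directions}

For every admissible architecture, almost every GF trajectory has negative curvature at most $(\beta+o(1))/t$, whether or not it converges. A proof of global convergence then only requires excluding positive second-order values, as we did for gated networks.

The results are asymptotic. The time after which the bounds apply, and the rate $\lambda_0$, depend on the data and the initialization, and we do not estimate them. Three questions remain open here. The first is whether gradient descent with a fixed step size obeys a similar bound for all time. The second is what the right statement is for networks with kinks. The third is whether Corollary \ref{cor:gated} holds for saturating gates such as the sigmoid, where Theorem \ref{thm:main} applies but our curvature computation does not.

\appendix
\section{Auxiliary Results}

The first result below is standard \cite{yomdin}. The second is the definable form of the theorem of Kurdyka, Orro and Simon \cite{kos}. The third is a dimension count of a kind familiar from low-rank semidefinite programming \cite{boumal}. We include proofs for completeness.

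\begin{theorem}[Thin neighbourhoods]\label{thm:tube}
Let $Z$ range over a definable family of compact nowhere dense subsets of a fixed cube in $\R^k$. There is a $C$ such that, for every $Z$ and $0<r\le1$, the $r$-neighbourhood of $Z$ has measure at most $Cr$.
\end{theorem}
\begin{proof}
Translate a grid of mesh $r$ so that no vertex lies in $Z$. If a closed cell meets $Z$, take a face of least dimension that meets $Z$, possibly the cell itself. This face has positive dimension, and $Z$ misses its relative boundary. So it contains a whole connected component of the intersection of $Z$ with its affine hull.

There are $O(r^{1-k})$ such affine hulls. Each carries a uniformly bounded number of components, and each component accounts for at most $2^k$ cells. Thus $Z$ meets $O(r^{1-k})$ cells, which gives the bound.
\end{proof}

\begin{theorem}[Sard's theorem at infinity]\label{thm:sard}
Let $F:\R^P\to\R^k$ be definable and $C^1$, and put $\nu(\theta)=\min_{\|v\|=1}\|DF(\theta)^\top v\|$. For almost every $y$ there is a $c>0$ such that $(1+\|\theta\|)\,\nu(\theta)\ge c$ whenever $\|F(\theta)-y\|\le c$.
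\end{theorem}
\begin{proof}
Fix an open cube $I\subset\R^k$, and let
\[
A_{\rho,\varepsilon}=I\cap F\big(\{\theta:\|\theta\|\le\rho,\ \nu(\theta)\le\varepsilon/\rho\}\big).
\]
For $y\in A_{\rho,\varepsilon}$ choose a preimage $\theta(y)$ in the displayed set, definably in $(y,\rho,\varepsilon)$. Almost everywhere on $A_{\rho,\varepsilon}$ the product $DF\,D\theta$ is the identity, so $\|D\theta\|\ge\rho/\varepsilon$. On each line parallel to an axis, each component of $\theta(y)$ is bounded by $\rho$ and has a uniformly bounded number of monotone pieces. Hence $\int_{A_{\rho,\varepsilon}}\|D\theta\|\le C\rho$, and $A_{\rho,\varepsilon}$ has measure at most $C\varepsilon$. Applying Theorem \ref{thm:tube} to its boundary, its $r$-neighbourhood has measure at most $C(\varepsilon+r)$, with $C$ independent of $\rho,\varepsilon,r$.

Suppose that the conclusion fails at $y\in I$. Then there are points $\theta_i$ with $F(\theta_i)\to y$ and $(1+\|\theta_i\|)\nu(\theta_i)\to0$. If they have a limit point, then $y\in A_{\rho,\varepsilon}$ for all large $\rho$. Otherwise $\dist(y,A_{\rho,\varepsilon})\to0$ along $\rho=\|\theta_i\|\to\infty$, and hence as $\rho\to\infty$, by definability. In both cases $y$ lies in the $r$-neighbourhood of $A_{\rho,\varepsilon}$ for all large $\rho$. By Fatou's lemma, such $y$ form a set of measure at most $C(\varepsilon+r)$. Now let $\varepsilon,r\to0$.
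\end{proof}

\begin{theorem}[Rank of weighted second moments]\label{thm:rank}
Let $k=\lceil\sqrt{2n}\,\rceil\le d$. For almost all $X_1,\dots,X_n\in\R^d$, any $d$ or fewer of the $X_i$ are linearly independent, and
\[
\operatorname{rank}\sum_{i=1}^nc_iX_iX_i^\top>d-k
\]
for every $c\in\R^n$ with at least $d$ nonzero entries.
\end{theorem}
\begin{proof}
The independence holds almost everywhere, so assume it. Let $\mathbf X$ be the $n\times d$ data matrix. If the rank bound fails, then
\[
\mathcal E:=\mathbf X^\top\diag(c)\,\mathbf XK=0
\]
for some $d\times k$ matrix $K$ of rank $k$. We may take $K$ in one of the finitely many standard charts of the Grassmannian, each of dimension $k(d-k)$. By independence and the assumption on $c$, the matrix $Y=\diag(c)\mathbf XK$ has rank $k$.

A variation $\Delta$ of $\mathbf X$ changes $\mathcal E$ to first order by
\[
\dot{\mathcal E}=\Delta^\top Y+\mathbf X^\top\diag(c)\,\Delta K .
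\]
The variations with $\Delta K=0$ produce every $\dot{\mathcal E}$ with $K^\top\dot{\mathcal E}=0$. For general variations, $K^\top\dot{\mathcal E}=(\Delta K)^\top Y+Y^\top(\Delta K)$ ranges over all symmetric matrices. So the derivative of $\mathcal E$ has rank at least
\[
k(d-k)+k(k+1)/2>k(d-k)+n .
\]
The triple $(\mathbf X,c,K)$ has $nd+n+k(d-k)$ coordinates. The solutions under consideration therefore lie locally in a manifold of dimension less than $nd$, and their projection to the space of data matrices is null.
\end{proof}

\end{document}
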